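\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\bsy}[1]{\boldsymbol{#1}}
\newcommand{\bPhi}{\bsy{\Phi}}
\newcommand{\bphi}{\bsy{\phi}}
\newcommand{\bX}{\bsy{X}}
\newcommand{\bY}{\bsy{Y}}
\newcommand{\bE}{\bsy{E}}
\newcommand{\bP}{\bsy{P}}
\newcommand{\bQ}{\bsy{Q}}
\newcommand{\bI}{\bsy{I}}
\newcommand{\bq}{\bsy{q}}
\newcommand{\bg}{\bsy{g}}
\newcommand{\bu}{\bsy{u}}
\newcommand{\by}{\bsy{y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{^{\mathrm{T}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{On the Optimality of Restricted Isometries for Noisy Joint Support Recovery at Polynomial Sparsity}
\author{Claude}
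\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the joint support of $K$ deterministic signals of dimension $n$. They are measured by a common matrix with unit-norm columns, in Gaussian noise whose variances are known and may differ between channels. The support has at most $s=\lfloor n^\beta\rfloor$ entries, where $\beta\in(0,1)$ is fixed and $n$ is large. Let $R$ be the union bound on the error probability of the best energy detector when the matrix is the identity. For every matrix whose restricted isometry constant of order $4s$ is below a positive number depending only on $\beta$, we show that a polynomial-time greedy algorithm fails with probability at most $2R+n^{-c}$. Conversely, no matrix and no decoder have a worst-case failure probability below $R/(56+R)-n^{-c}$. Both bounds hold for every $K$ and every signal-to-noise ratio (SNR). All these restricted isometries therefore have the same sharp recovery threshold as the identity, and there is no SNR floor. At a fixed SNR and error level, the algorithm needs only a bounded number of channels more than the best pair of matrix and decoder. Exhaustive least squares, in contrast, misses the threshold on some of these matrices.
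\end{abstract}

\section{Introduction}

When several sparse signals share a support, each new signal brings evidence about it. A basic question in compressed sensing is how many noisy signals must be gathered before the support can be found. Determe, Louveaux, Jacques and Horlin \cite{determe2017} gave a sufficient number for simultaneous orthogonal matching pursuit (SOMP) \cite{tropp2006}. Their bound grows linearly with the support size and applies only above an SNR floor. We ask what the problem itself requires, and whether a greedy method can match that requirement.

\subsection{Objective and signal model}\label{subsec:model}

We use the multiple measurement vector (MMV) model of \cite{determe2017},
\begin{equation}\label{eq:model}
\bY=\bPhi\bX+\bE .
\end{equation}
The columns $\bphi_j$ of $\bPhi\in\mathbb{R}^{m\times n}$, called atoms, have unit norm. The matrix $\bX\in\mathbb{R}^{n\times K}$ is deterministic, and $\cS$ is the set of its non-zero rows. The columns of $\bE$ are independent with laws $\mathcal{N}(0,\sigma_k^2\bI)$, where the $\sigma_k>0$ are known. A decoder fails if its output differs from $\cS$.

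The \emph{energy} of row $j$ is $\lambda_j:=\sum_{k=1}^K X_{j,k}^2/\sigma_k^2$. We fix $\beta\in(0,1)$, put $s:=\lfloor n^\beta\rfloor$, and consider for $\lambda>0$ the class
\[
\mathcal{X}(\lambda):=\{\bX : |\cS|\le s \text{ and } \lambda_j\ge\lambda \text{ for all } j\in\cS\}.
\]
The position of the support, the signs, the rank and the dynamic range of $\bX$ are arbitrary.

Our benchmark is the uncompressed case $\bPhi=\bI$. The observed energy of row $j$ is then a chi-square variable $\chi^2_K(\lambda_j)$ with $K$ degrees of freedom and mean $K+\lambda_j$. We write $\chi^2_K:=\chi^2_K(0)$. Comparing each observed energy with a threshold $\tau$ fails with probability at most $R_\tau(\lambda)$, where
\begin{equation}\label{eq:R}
R_\tau(\lambda):=n\,\PP[\chi^2_K>\tau]+s\,\PP[\chi^2_K(\lambda)\le\tau],\qquad R(\lambda):=\inf_\tau R_\tau(\lambda).
\end{equation}

\subsection{Detailed contribution}

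We prove that there are $\delta_0,c>0$, depending only on $\beta$, such that the following statements hold for $n\ge n_0(\beta)$ and for all $K$ and $\lambda$.
\begin{itemize}
\item If the restricted isometry constant of $\bPhi$ satisfies $\delta_{4s}\le\delta_0$, then a greedy algorithm with a suitable threshold fails with probability at most $2R(\lambda)+n^{-c}$ for each $\bX\in\mathcal{X}(\lambda)$ (Theorem~\ref{thm:upper}).
\item For every matrix with unit-norm columns, whatever its number of rows, every decoder has a worst-case failure probability on $\mathcal{X}(\lambda)$ of at least $R(\lambda)/(56+R(\lambda))-n^{-c}$ (Theorem~\ref{thm:lower}).
\end{itemize}
The constant $\delta_0$ does not tend to zero with $n$, so $m=O(s\log n)$ rows suffice. Such a matrix may reduce the usable energy of every correct atom by a fixed fraction. One would expect this to multiply the error probability by a power of $n$. Near the threshold, it costs only a constant factor.

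Theorem~\ref{thm:K} gives the resulting sharp threshold for every $K$. Write $\lambda=K\rho$, so that $\rho$ is the SNR per channel, in power. When $n\to\infty$ and $\rho\to0$, the critical number of channels is
\begin{equation}\label{eq:Kstar}
K^\star\sim\frac{4\,\big(\sqrt{\log n}+\sqrt{\log s}\,\big)^2}{\rho^2}.
\end{equation}
For a fixed $\rho$ and a fixed error level, the number of channels used by the algorithm is optimal up to an additive constant.

The mechanism is geometric. Under the restricted isometry property, few atoms of the whole dictionary have a noticeable component in the span of a given support (Lemma~\ref{lem:few}). Only those atoms lose energy through interference, and because they are few, they can safely be tested against a lower threshold. Exhaustive least squares does not make this distinction, and it is strictly suboptimal (Proposition~\ref{prop:LS}).

\subsection{Related work}

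For full support recovery, the bound of \cite{determe2017} asks for $K\gtrsim(|\cS|+\log n)/\xi^2$, where the margin $\xi$ is positive only above an SNR floor. It also needs SOMP to succeed without noise, which restricted isometry guarantees only when the constant is of order $|\cS|^{-1/2}$ \cite{determe2016}. The later bound of Zhang and Kim \cite{zhangkim} assumes a coherence below $1/(2|\cS|-1)$ and energies of order $m+K$. Guarantees for the group Lasso \cite{lounici} need energies of order $K+\log n$. Both therefore have a floor as well. The analyses in \cite{gribonval,eldar} assume random coefficients. Information-theoretic bounds for random signals or random matrices appear in \cite{tang,jinrao}.

For $\bPhi=\bI$, the problem has been studied by Butucea, Ndaoud, Stepanova and Tsybakov \cite{butucea2018} when $K=1$, and by Butucea, Mammen, Ndaoud and Tsybakov \cite{butucea2023} for groups of variables. For $K=1$, Ndaoud and Tsybakov \cite{ndaoudtsybakov} treat Gaussian matrices, and Ndaoud \cite{ndaoud} obtains sharp constants when the restricted isometry constant tends to zero.

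The closest results at a fixed level of correlation are those of Ji and Jin \cite{jijin} and of Jin, Zhang and Zhang \cite{jzz}. They take $K=1$, a random support and an essentially sparse Gram matrix, and show that mild correlations can leave the phase diagram unchanged. We borrow their idea of screening first and then splitting the errors into connected components of a sparse graph. Here the support is arbitrary and the Gram matrix may be dense. To our knowledge, the sharp threshold at a fixed restricted isometry constant is new even for $K=1$.

\subsection{Outline}

Section~\ref{sec:algo} presents the algorithm and Section~\ref{sec:prereq} the tools. Section~\ref{sec:geometry} contains the results that do not involve noise. Section~\ref{sec:stable} describes the sets at which the algorithm can stop, and Section~\ref{sec:main} states the main theorems. The proofs are in the Appendix.

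\subsection{Conventions}

Dividing the $k$-th column of $\bY$ by $\sigma_k$, we assume from now on that all $\sigma_k=1$. For $T\subseteq[n]:=\{1,\dots,n\}$, the matrix $\bPhi_T$ has columns $(\bphi_j)_{j\in T}$, its range is $V_T$, and $\bP_T$ is the orthogonal projector onto $V_T$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\triangle$ for the symmetric difference, and $V\ominus V'$ for the orthogonal complement of $V'$ in $V$.

Unless stated otherwise, $c,C>0$ and the constants implied by $\lesssim$ and $\asymp$ depend only on $\beta$. They never depend on $K$. We always assume $n\ge n_0(\beta)$, and we put
\[
L:=\log n,\qquad \Lambda:=L+\sqrt{KL},\qquad h:=\Lambda/L,\qquad \gamma:=\min(\beta,1-\beta)/100 .
\]
Note that $K+\Lambda\asymp\Lambda^2/L$.

\section{Stepwise pursuit with selective pruning}\label{sec:algo}

For a set $T$ and an index $j$, inside or outside $T$, define
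\[
\bq_j(T):=\frac{(\bI-\bP_{T\setminus\{j\}})\bphi_j}{\|(\bI-\bP_{T\setminus\{j\}})\bphi_j\|},\qquad Z_j(T):=\|\bY\tr\bq_j(T)\|^2 .
\]
Thus $Z_j(T)=\|\bP_{T\cup\{j\}}\bY\|_F^2-\|\bP_{T\setminus\{j\}}\bY\|_F^2$. The normalization gives every atom the same mean noise contribution $K$.

Let $I(t):=\frac12\big(t-K-K\log(t/K)\big)$ for $t\ge K$, and define the low threshold $\tau_0>K$ by $I(\tau_0)=(1-\gamma)L$. A high threshold $\tau$ is \emph{admissible} if
\[
n^{-2}\le\PP[\chi^2_K>\tau]\le n^{-1}.
\]
Let $\eta:=\eta_0/L$, where $\eta_0$ is the absolute constant of Lemma~\ref{lem:robust}, and put $H(T):=\|\bP_T\bY\|_F^2-\tau_0|T|$.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textsc{Algorithm 1}: Stepwise pursuit with selective pruning

\smallskip
\textbf{Require:} $\bY$, $\bPhi$, $\beta$ and an admissible $\tau$
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Set $T\leftarrow\emptyset$.
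\item While some $j\in T$ has $Z_j(T)<\tau_0$, remove one such $j$ from $T$.
\item Let $T'\leftarrow T\cup\{j\}$, where $j\notin T$ maximizes $Z_j(T)$. If $|T'|>2s$, remove from $T'$ an index $l\in T'$ that minimizes $Z_l(T')$.
\item If $H(T')\ge H(T)+h$, set $T\leftarrow T'$ and return to step 2.
\item Output $\widehat{\cS}:=\{j\in T: Z_j(T)>\tau \text{ or } \|\bP_{T\setminus\{j\}}\bphi_j\|^2>\eta\}$.
\end{enumerate}
\end{minipage}}
\end{center}

Steps 2 to 4, which form one \emph{round}, are a version of classical stepwise regression. The normalized metric appears in \cite{cotter}, and related forward-backward searches are studied in \cite{zhangfoba,soussen}. Step 5 applies the high threshold only to atoms that are almost orthogonal to the rest of $T$.

\section{Technical prerequisites \& Notations}\label{sec:prereq}

\subsection{Restricted isometry property}

The constant $\delta:=\delta_{4s}$ is the maximum of $\|\bPhi_T\tr\bPhi_T-\bI\|$ over $|T|\le4s$. If $\delta\le1/2$, then disjoint sets $T,U$ with $|T\cup U|\le4s$ satisfy
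\begin{equation}\label{eq:rip}
\|\bP_T\bPhi_U\|^2\le\frac{\|\bPhi_T\tr\bPhi_U\|^2}{1-\delta}\le2\delta^2 .
\end{equation}

\subsection{Gaussian inequalities}

Let $\bQ$ be a fixed matrix with unit columns $\bq_j$, and let $p\ge\|\bQ\|^2$. For non-negative measurable functions $f_j$ on $\mathbb{R}^K$, the H\"older inequality of Chen, Dafnis and Paouris \cite[Theorem 1]{cdp} gives
\begin{equation}\label{eq:holder}
\EE\prod_j f_j(\bE\tr\bq_j)\le\prod_j\big(\EE f_j(\bE\tr\bq_j)^p\big)^{1/p}.
\end{equation}
We also use two standard tail bounds. If the $g_i$ are independent standard Gaussians and $w_i\ge0$, then $|\sum_i w_i(g_i^2-1)|\le2\sqrt{t\sum_i w_i^2}+2t\max_i w_i$ except with probability $2e^{-t}$ \cite{laurent}. A standard Gaussian $k\times l$ matrix $\bsy{G}$ satisfies $\|\bsy{G}\bsy{G}\tr-l\bI\|\le C(\sqrt{l(k+t)}+k+t)$ except with probability $2e^{-t}$ \cite[Chapter 9]{foucart}.

\subsection{On the non-central chi-square distribution}

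The function $I$ is the Chernoff exponent of the upper tail of $\chi^2_K$. The exponent of the lower tail of $\chi^2_K(x)$ is
\begin{equation}\label{eq:J}
J_x(t):=\frac12\sup_{\theta\ge0}\Big\{K\log(1+\theta)+\frac{x\theta}{1+\theta}-\theta t\Big\}.
\end{equation}
We need estimates that are uniform in $K$. In the next lemma, the constants in each conclusion depend only on those in its hypothesis.

\begin{lem}\label{lem:tails}
\emph{(a)} We have $I(t)\asymp L$ if and only if $t-K\asymp\Lambda$, and then $I'(t)\asymp L/\Lambda$. For $t\ge K$, we have $\PP[\chi^2_K>t]\le e^{-I(t)}$. If also $t-K\lesssim\Lambda$, this probability is $\gtrsim e^{-I(t)}/L$.

\emph{(b)} For $t>0$ and $J=J_x(t)$, we have $e^{-J-C\sqrt J-C}\le\PP[\chi^2_K(x)\le t]\le e^{-J}$.

\emph{(c)} If $t-K\asymp\Lambda$ and $J_x(t)\asymp L$, then $x\asymp\Lambda$, and there are $u,\theta\asymp L/\Lambda$ such that
\[
J_{x'}(t')\ge J_x(t)+\tfrac12u(x'-x)-\tfrac12\theta(t'-t)\quad\text{for all } x'\ge0,\ t'>0.
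\]
\end{lem}

In particular, every admissible $\tau$ satisfies $L-\log(CL)\le I(\tau)\le2L$ and $\tau-K\asymp\Lambda$, with absolute constants. The next lemma says that relative errors of order $1/L$ cost only a factor $2$.

\begin{lem}\label{lem:robust}
There is an absolute $\eta_0>0$ such that, for $\eta=\eta_0/L$, admissible $\tau$ and $x\ge0$,
\begin{align*}
\PP[\chi^2_K\ge\tau-\eta\Lambda]&\le2\,\PP[\chi^2_K>\tau]+n^{-2},\\
\PP[\chi^2_K((1-\eta)x)\le\tau+\eta(\Lambda+x)]&\le2\,\PP[\chi^2_K(x)\le\tau]+n^{-2}.
\end{align*}
\end{lem}

Given an admissible $\tau$, define $\lambda_0$ by $\PP[\chi^2_K(\lambda_0)\le\tau]=1/s$. Passing from $\tau$ to $\tau_0$ allows a few false alarms, and it gains a power of $n$ in the probability of a miss.

\begin{lem}\label{lem:low}
We have $\lambda_0\asymp\Lambda$. There are $c_1=c_1(\beta)>0$ and $\omega\asymp1$ such that, for all $x\ge0$,
\[
\PP[\chi^2_K(x)\ge\tau_0-2h]\le n^{-(1-3\gamma)+Cx/\Lambda},\qquad
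\PP[\chi^2_K(x)\le\tau_0+2h]\le n^{-(\beta+c_1)-\omega(x-\lambda_0)/\Lambda}.
\]
\end{lem}

\section{Results on restricted isometries without noise}\label{sec:geometry}

In this section and the next, $|\cS|\le s$ and $\delta\le\delta_0$, where $\delta_0=\delta_0(\beta)$ is sufficiently small. Let $\bQ_U(T)$ be the matrix with columns $(\bq_j(T))_{j\in U}$.

\begin{lem}\label{lem:Q}
If $|T\cup U|\le4s$, then $\|\bQ_U(T)-\bPhi_U\|\le C\delta$.
\end{lem}

\subsection{Few atoms are correlated with the support}

Inequality (\ref{eq:rip}) allows $\|\bP_\cS\bphi_j\|^2$ to be of order $\delta^2$ for any single incorrect atom. For most atoms, it is smaller by a factor of order $\log n$.

\begin{lem}\label{lem:few}
For $t>0$, at most $Cs\exp(8\delta^2/t)$ indices $j\notin\cS$ satisfy $\|\bP_\cS\bphi_j\|^2>t$.
\end{lem}

\subsection{Locality of the projections}

Write $\bq_j:=\bq_j(\cS)$, and put
\[
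k_0:=n^{5\gamma},\qquad \zeta:=k_0^{-3},\qquad D:=n^{31\gamma}.
\]
Two distinct indices $j,l$ are \emph{adjacent} if one of $|\langle\bq_j,\bq_l\rangle|$, $|\langle\bq_j,\bphi_l\rangle|$ and $|\langle\bphi_j,\bq_l\rangle|$ exceeds $\zeta$. This graph is deterministic and is used only in the analysis.

By Lemma~\ref{lem:Q}, the squares of these three quantities sum to at most $12$ over any $s$ values of $l$. Since $12\zeta^{-2}<s$, all degrees are at most $12\zeta^{-2}\le D$. Define the \emph{vicinity} of the support by
\[
\cV:=\{j\notin\cS: j\text{ is adjacent to an index of }\cS,\text{ or }\|\bP_\cS\bphi_j\|^2>\eta/2\}.
\]
Lemma~\ref{lem:few} gives, for small $\delta_0$,
\begin{equation}\label{eq:vicinity}
|\cV|\le sD+Cs\,n^{16\delta^2/\eta_0}\le n^{\beta+32\gamma}.
\end{equation}
Errors that lie in different connected components barely interact.

\begin{lem}\label{lem:local}
Let $k:=|T\triangle\cS|\le s$, let $\cC$ be a connected component of the subgraph induced by $T\triangle\cS$, and let $j\in\cC$. Then $\bq_j(T)$ and $\bq_j(\cS\triangle\cC)$ lie in the $k$-dimensional space $W_T:=V_{\cS\cup T}\ominus V_{\cS\cap T}$. For one choice of sign,
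\[
\|\bq_j(T)\pm\bq_j(\cS\triangle\cC)\|\le Ck\zeta .
\]
\end{lem}

\section{Upper bounds on the probability of stopping at a given set}\label{sec:stable}

In this section, $\tau$ is admissible and $\bX\in\mathcal{X}(\lambda_0)$. The missed atoms, the incorrect atoms and the missed energy of a set $T$ are
\[
A_T:=\cS\setminus T,\qquad B_T:=T\setminus\cS,\qquad \cE_T:=\sum_{j\in A_T}\lambda_j .
\]
We call $T$ \emph{$t$-stable} if $Z_j(T)\ge\tau_0-t$ for all $j\in B_T$ and $Z_j(T)\le\tau_0+t$ for all $j\in A_T$. Put $a:=1-4\gamma$ and $b:=\beta+c_1/2$. Both exceed $\beta$.

\begin{lem}\label{lem:fixed}
For each fixed $T$ with $|T|\le2s$,
\begin{align}
\PP[T\text{ is }2h\text{-stable}]&\le n^{-a|B_T|-b|A_T|-c(\cE_T-\lambda_0|A_T|)/\Lambda},\label{eq:stable}\\
\PP[Z_j(T)\ge\tau_0\text{ for all }j\in B_T]&\le n^{-a|B_T|+C\delta^2\cE_T/\Lambda}.\label{eq:onlyB}
\end{align}
\end{lem}

As in \cite{determe2017}, the selected set depends on the noise, and we handle this with a union bound. In (\ref{eq:stable}), however, each error brings its own negative power of $n$. This is why no factor $2^{|\cS|}$ survives in our bounds.

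\begin{lem}\label{lem:structure}
With probability at least $1-n^{-c}$, both of the following hold.

\emph{(a)} For all $T,k,\cC,j$ as in Lemma~\ref{lem:local},
$|Z_j(T)-Z_j(\cS\triangle\cC)|\le Ck\zeta(k\Lambda+\cE_T)$.

\emph{(b)} Every $h$-stable $T$ with $|T|\le2s$ contains $\cS$. Moreover, $|B_T|\le k_0$, the set $B_T$ does not meet $\cV$, and no two of its elements are adjacent.
\end{lem}

The search reaches such a set quickly.

\begin{lem}\label{lem:rounds}
With probability at least $1-n^{-c}$, Algorithm~1 reaches step 5 within $Cs\log(n+\|\bX\|_F)$ rounds, and the set $T$ is then $h$-stable.
\end{lem}

\section{Matching bounds on the probability of failure}\label{sec:main}

\subsection{An upper bound for restricted isometries}

\begin{thm}\label{thm:upper}
For each $\beta\in(0,1)$ there are $\delta_0,c,C,n_0>0$ with the following property. Let $n\ge n_0$, $s=\lfloor n^\beta\rfloor$, $K\ge1$ and $\lambda>0$. Let $\bPhi$ have unit-norm columns and $\delta_{4s}\le\delta_0$, and let $\tau$ be admissible. For every $\bX\in\mathcal{X}(\lambda)$, Algorithm~1 returns $\cS$ within $Cs\log(n+\|\bX\|_F)$ rounds, except with probability at most
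\[
2R_\tau(\lambda)+n^{-c}.
\]
For an admissible $\tau$ that depends only on $(n,s,K,\lambda)$, this probability is at most $2R(\lambda)+n^{-c}$.
\end{thm}

Each round consists of polynomially many least-squares computations.

To compare with \cite{determe2017}, recall that the quantity $\mathrm{SNR}_{\min}$ used there is a lower bound on the ratio of $K^{-1}\sum_k|X_{j,k}|$ to $(K^{-1}\sum_k\sigma_k^2)^{1/2}$, for $j\in\cS$ and before rescaling. The Cauchy--Schwarz inequality gives $\lambda_j\ge K\,\mathrm{SNR}_{\min}^2$. Since $R(C\Lambda)\le2/n$ by Lemma~\ref{lem:tails}, the condition
\[
K\ge C\big(\mathrm{SNR}_{\min}^{-2}+\mathrm{SNR}_{\min}^{-4}\big)\log n
\]
suffices for Algorithm~1, at any SNR.

\subsection{A lower bound for every matrix and every decoder}

\begin{thm}\label{thm:lower}
For each $\beta\in(0,1)$ there are $c,n_0>0$ with the following property. Let $n\ge n_0$, $s=\lfloor n^\beta\rfloor$, $K\ge1$ and $\lambda>0$. For every $m$, every $\bPhi\in\mathbb{R}^{m\times n}$ with unit-norm columns and every decoder $\widehat{\cS}$,
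\[
\sup_{\bX\in\mathcal{X}(\lambda)}\PP[\widehat{\cS}\ne\cS]\ge\frac{R(\lambda)}{56+R(\lambda)}-n^{-c}.
\]
\end{thm}

Revealing all rows but one is a standard way to bound the expected number of errors; see \cite{butucea2018,ndaoudtsybakov}. For a correlated matrix, those errors could all occur on one rare event. We exclude this by spending half of the support on large rows that mask the dominant directions of the dictionary.

\subsection{Probability of failure for increasing values of $K$}

Let $\tau^\star>K$ solve $I(\tau^\star)=\log n$, and let $\lambda^\star$ solve $J_{\lambda^\star}(\tau^\star)=\log s$. By (\ref{eq:J}),
\[
\lambda^\star=\min_{\theta>0}\ \frac{1+\theta}{\theta}\Big(2\log s+\theta\tau^\star-K\log(1+\theta)\Big).
\]

\begin{thm}\label{thm:K}
Fix $\beta\in(0,1)$, let $s=\lfloor n^\beta\rfloor$, and let $\delta_0$ be as in Theorem~\ref{thm:upper}. All matrices below have unit-norm columns.

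\emph{(a)} Fix $\varepsilon\in(0,1)$ and let $n\to\infty$, with $K=K(n)$ arbitrary. If $\lambda\ge(1+\varepsilon)\lambda^\star$ and $\delta_{4s}\le\delta_0$, then Algorithm~1 with $\PP[\chi^2_K>\tau]=1/(n\log n)$ has a worst-case failure probability on $\mathcal{X}(\lambda)$ that tends to $0$. If $\lambda\le(1-\varepsilon)\lambda^\star$, then this probability tends to $1$ for every matrix and every decoder.

\emph{(b)} Fix $\rho>0$ and $p_{\mathrm{err}}\in(0,1)$. There is $K_0=K_0(\beta,\rho,p_{\mathrm{err}})$ such that the following holds for all large $n$. Suppose that some matrix and some decoder have a worst-case failure probability of at most $p_{\mathrm{err}}$ with $K$ channels and $\lambda=K\rho$. Then, for every $K'\ge K+K_0$ and every matrix with $\delta_{4s}\le\delta_0$, Algorithm~1 with a suitable $\tau$ does so with $K'$ channels and $\lambda=K'\rho$.
\end{thm}

By Lemma~\ref{lem:tails}, the minimizer in the formula for $\lambda^\star$ is of order $L/\Lambda$. We have $\tau^\star\sim2L$ when $K=o(L)$, and $\tau^\star-K\sim2\sqrt{KL}$ when $K/L\to\infty$. Substituting gives
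\[
\lambda^\star\sim
\begin{cases}
2\big(\sqrt{\log n}+\sqrt{\log s}\,\big)^2 & \text{if } K/\log n\to0,\\[2pt]
2\sqrt K\big(\sqrt{\log n}+\sqrt{\log s}\,\big) & \text{if } K/\log n\to\infty.
\end{cases}
\]
The second line yields (\ref{eq:Kstar}).

\subsection{Least squares and the role of $\beta$}

\begin{prop}\label{prop:LS}
Fix $\beta,\delta,\varepsilon\in(0,1)$, let $K=K(n)$ be arbitrary, and let $\lambda=(1-\varepsilon)\lambda^\star/(1-\delta^2)$. There are matrices with unit-norm columns and $\delta_{4s}=\delta$, and signals in $\mathcal{X}(\lambda)$, for which maximizing $\|\bP_T\bY\|_F$ over $|T|=|\cS|$ fails with probability tending to $1$.
\end{prop}

For $\delta\le\delta_0$ and $\varepsilon<\delta^2$, Algorithm~1 succeeds on the same instances with probability tending to $1$.

The dependence of $\delta_0$ on $\beta$ cannot be removed. For any $\delta>0$, there are matrices with unit-norm columns, $\delta_{4s}\le\delta$ and $m=\lceil MsL\rceil$ rows, where $M$ depends only on $\delta$ \cite[Chapter 9]{foucart}. Take $K=1$, a uniform support of size $s$ and independent entries $\pm\sqrt\lambda$ on it, with $\lambda=(1+\varepsilon)\lambda^\star$. The mutual information between $\cS$ and $\bY$ is at most
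\[
\frac m2\log\Big(1+\frac{s\lambda}m\Big)\sim sL\cdot\frac M2\log\Big(1+\frac{2(1+\varepsilon)(1+\sqrt\beta)^2}{M}\Big).
\]
For small $\beta$ and $\varepsilon$, the coefficient of $sL$ is less than $1-\beta$, whereas the entropy of $\cS$ is at least $(1-\beta)sL$. Fano's inequality then keeps the failure probability of every decoder away from $0$.

\section{Conclusion}

At sparsity $n^\beta$, a small but fixed restricted isometry constant makes a matrix essentially optimal for joint support recovery among all matrices with unit-norm columns. A stepwise pursuit followed by one pruning pass attains this optimum for any number of channels. In this regime, neither the SNR floor nor the linear dependence on the support size in the bound of \cite{determe2017} is inherent to the problem.

The results assume known noise variances and concern Algorithm~1, not SOMP itself. We have not optimized $\delta_0$ or $n_0$, and we make no claim about small dimensions. The largest possible $\delta_0(\beta)$ remains to be found.

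\appendix
\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:tails}}

The upper bounds in (a) and (b) are Chernoff's.

(a) For $r\ge1$, the quantity $r-1-\log r$ lies between $(r-1)^2/(2r)$ and $(r-1)^2/r$. Hence $I(t)\asymp(t-K)^2/t$. Together with $I'(t)=(t-K)/(2t)$, this gives the first sentence. By Stirling's formula, the density of $\chi^2_K$ at $t\ge K$ is $\asymp\sqrt K\,t^{-1}e^{-I(t)}$. If $t-K\lesssim\Lambda$, then $I$ varies by $O(1)$ on $[t,t+h]$, and $t+h\lesssim\Lambda^2/L$. The mass of that interval is thus $\gtrsim e^{-I(t)}\sqrt K/\Lambda\ge e^{-I(t)}/(2L)$.

(b) The fourth central moment of a non-central chi-square variable is at most $15$ times its squared variance. By H\"older's inequality, such a variable is below its mean with probability at least $c$. By Chebyshev's inequality, it is then below its mean and within $C$ standard deviations of it with probability at least $c/2$. This settles the case $t\ge K+x$, where $J=0$.

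Otherwise, let $\theta>0$ attain (\ref{eq:J}) and put $u:=\theta/(1+\theta)$. Write the variable as $\|\by\|^2$, where $\by\sim\mathcal{N}(\bsy{v},\bI)$ and $\|\bsy{v}\|^2=x$. Tilting by $e^{-\theta\|\by\|^2/2}$ gives the law $\mathcal{N}((1-u)\bsy{v},(1-u)\bI)$. Under this law, $\|\by\|^2$ has mean $t$ and a variance $\varsigma^2$ with $\theta^2\varsigma^2\le(2K+4x)u^2$. The number $J$ is the relative entropy of the tilted law, so
\begin{equation}\label{eq:KL}
J=\tfrac K2\big(-u-\log(1-u)\big)+\tfrac12xu^2\ge\tfrac14(K+2x)u^2 .
\end{equation}
Hence $\theta\varsigma\le\sqrt{8J}$. Undoing the tilt on the event $t-C\varsigma\le\|\by\|^2\le t$ gives the lower bound.

(c) Since $J>0$, we have $x>t-K$. Testing (\ref{eq:J}) at $L/\Lambda\le1$ gives $2J\ge xL/(2\Lambda)-CL$. Hence $x\asymp\Lambda$. With $\theta,u$ as above, (\ref{eq:KL}) gives $u\lesssim L/\Lambda$. Also $2J\le xu-\theta(t-K)$, which gives $u\gtrsim L/\Lambda$ and $u\le\theta\lesssim u$. Using this same $\theta$ in the definition of $J_{x'}(t')$ proves the inequality. \qed

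\subsection{Proof of Lemma~\ref{lem:robust}}

All constants in this proof are absolute. If $x\ge C_0\Lambda$ with $C_0$ large, then, except with probability $n^{-2}$,
\[
\chi^2_K((1-\eta)x)\ge K+(1-\eta)x-C\sqrt{KL}-C\sqrt{xL}>\tau+\eta(\Lambda+x).
\]
We may therefore assume $x\le C_0\Lambda$. Let $\by=\bg+\bsy{v}$, where $\bg$ is standard Gaussian and $\|\bsy{v}\|^2=x$. Outside an event of probability $n^{-2}$, we have $|\|\bg\|^2-K|\le C\Lambda$ and $|\langle\bg,\bsy{v}\rangle|\le C\Lambda$. Call such a $\bg$ typical.

For $|\epsilon|\le C\eta_0/\Lambda$, the ratio of the density of $(1+\epsilon)\by$ to that of $\by$, evaluated at the point $(1+\epsilon)\by$, is
\[
\exp\big(-K\log(1+\epsilon)+\epsilon\langle\bg,\by\rangle+\tfrac12\epsilon^2\|\by\|^2\big).
\]
For typical $\bg$, this is at most $\exp(C|\epsilon|\Lambda+C\epsilon^2(K+\Lambda))\le2$ if $\eta_0$ is small. Thus, for every measurable set $\Omega$,
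\begin{equation}\label{eq:dilate}
\PP[(1+\epsilon)\by\in\Omega,\ \bg\text{ typical}]\le2\,\PP[\by\in\Omega].
\end{equation}
Note that $\eta\Lambda/\tau\asymp\eta_0/\Lambda$.

For the first claim, take $x=0$ and $\epsilon=\eta\Lambda/\tau$. Then $\|\by\|^2\ge\tau-\eta\Lambda$ implies $\|(1+\epsilon)\by\|^2>\tau$, and (\ref{eq:dilate}) applies. For the second, a typical $\bg$ satisfies $\|\by\|^2\le\|\bg+\sqrt{1-\eta}\,\bsy{v}\|^2+C\eta\Lambda$. The event under study then implies $\|\by\|^2\le\tau+C'\eta\Lambda$, and hence $\|(1+\epsilon)\by\|^2\le\tau$ for $\epsilon=-C'\eta\Lambda/\tau$. Apply (\ref{eq:dilate}) again. \qed

\subsection{Proof of Lemma~\ref{lem:low}}

For $0\le\theta<1$, Chernoff's bound gives
\[
-\log\PP[\chi^2_K(x)\ge\tau_0-2h]\ge\tfrac12\big(\theta\tau_0+K\log(1-\theta)\big)-\theta h-\frac{x\theta}{2(1-\theta)} .
\]
The first term is concave in $\theta$, vanishes at $0$, and equals $I(\tau_0)$ at $\theta_0:=1-K/\tau_0\asymp L/\Lambda$. At $\theta=(1-\gamma)\theta_0$, it is therefore at least $(1-2\gamma)L$. The other two terms are $O(1)$ and $O(xL/\Lambda)$. This proves the first bound.

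By Lemma~\ref{lem:tails}(b), $J_{\lambda_0}(\tau)=\beta L+O(\sqrt L)$. Part (c) thus applies at $(\lambda_0,\tau)$ and gives $\lambda_0\asymp\Lambda$. Since $I(\tau)-I(\tau_0)\ge\gamma L/2$, part (a) gives $\tau-\tau_0-2h\gtrsim\Lambda$. Hence $J_x(\tau_0+2h)\ge(\beta+c_1)L+u(x-\lambda_0)/2$. Take $\omega=u\Lambda/(2L)$. \qed

\subsection{Proof of Lemma~\ref{lem:Q}}

For $j\in U\setminus T$, the vectors $\bq_j(T)$ are the normalized columns of $(\bI-\bP_T)\bPhi_{U\setminus T}$. By (\ref{eq:rip}), this matrix is within $2\delta$ of $\bPhi_{U\setminus T}$. For $j\in T$, they are the normalized columns of $\bPhi_T(\bPhi_T\tr\bPhi_T)^{-1}$, which is within $\delta\sqrt{1+\delta}/(1-\delta)$ of $\bPhi_T$. In both cases, normalizing multiplies by a diagonal matrix within $C\delta$ of the identity. \qed

\subsection{Proof of Lemma~\ref{lem:few}}

Let $\bg$ be a standard Gaussian vector of $\mathbb{R}^m$. Except with probability $e^{-s/2}$, we have $\|\bP_\cS\bg\|^2\le4s$. In that case, (\ref{eq:rip}) gives
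\[
\sum_{j\in U}\langle\bphi_j,\bP_\cS\bg\rangle^2\le8\delta^2s
\]
for every set $U$ of $s$ indices outside $\cS$. Fewer than $s$ such indices can then satisfy $\langle\bphi_j,\bP_\cS\bg\rangle^2>8\delta^2$. The expected number that do is thus at most $s+ne^{-s/2}\le2s$.

On the other hand, $\langle\bphi_j,\bP_\cS\bg\rangle$ is a centered Gaussian with variance $\|\bP_\cS\bphi_j\|^2$. If this variance exceeds $t$, the index $j$ is counted with probability at least $c\exp(-8\delta^2/t)$. Comparing the two estimates proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

Put $T_\cC:=\cS\triangle\cC$ and $\bu:=\bq_j(T_\cC)$. By definition, $\bq_j(T)\in W_T$ and $\bu\in W_{T_\cC}$. The vectors $(\bq_l)_{l\in T\triangle\cS}$ also lie in $W_T$. They are independent by Lemma~\ref{lem:Q}, so they form a basis of $W_T$. Likewise, $(\bq_l)_{l\in\cC}$ is a basis of $W_{T_\cC}$, so $W_{T_\cC}\subseteq W_T$.

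The coefficient vector of $\bu$ in the latter basis has norm at most $2$. No index of $(T\triangle\cS)\setminus\cC$ is adjacent to $\cC$, and therefore
\begin{equation}\label{eq:far}
|\langle\bu,\bphi_l\rangle|,\ |\langle\bu,\bq_l\rangle|\le2\sqrt k\,\zeta\qquad\text{for } l\in(T\triangle\cS)\setminus\cC .
\end{equation}
Let $A':=A_T\setminus\cC$ and $B':=B_T\setminus\cC$, so that $T=(T_\cC\setminus A')\cup B'$. The vector $\bu$ is orthogonal to all atoms of $T\setminus\{j\}$ outside $B'$. Hence (\ref{eq:far}) gives $\|\bP_{T\setminus\{j\}}\bu\|\le Ck\zeta$.

Next write $\bu=\sum_{l\in T_\cC\cup\{j\}}w_l\bphi_l$, where $\|\bsy{w}\|\le2$. For $l\in A'$, the vector $\bq_l$ is orthogonal to all other atoms of $\cS$, and $\langle\bq_l,\bphi_l\rangle\ge1/2$. The indices of the sum that are outside $\cS$ belong to $\cC$. Taking the inner product with $\bq_l$ and using (\ref{eq:far}) thus gives $|w_l|\le C\sqrt k\,\zeta$. Removing the terms indexed by $A'$ leaves a vector of $V_{T\cup\{j\}}$. Hence $\|(\bI-\bP_{T\cup\{j\}})\bu\|\le Ck\zeta$.

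The unit vector $\bu$ is therefore within $Ck\zeta$ of the line $V_{T\cup\{j\}}\ominus V_{T\setminus\{j\}}$, which is spanned by $\bq_j(T)$. \qed

\subsection{Proof of Lemma~\ref{lem:fixed}}

Drop the subscript $T$ and let $\bQ:=\bQ_{A\cup B}(T)$. Its columns are orthogonal to $V_{\cS\cap T}$, so only the rows of $\bX$ in $A$ contribute to $\bQ\tr\bPhi\bX$. By Lemma~\ref{lem:Q}, this matrix is within $C\delta\sqrt\cE$, in Frobenius norm, of the submatrix of $\bX$ with rows $A\cup B$. Thus $Z_j(T)\sim\chi^2_K(x_j)$, where
\begin{equation}\label{eq:means}
\sum_{j\in A}x_j\ge(1-C\delta)\cE,\qquad\sum_{j\in B}x_j\le C\delta^2\cE .
\end{equation}
This remains valid for $|T|=2s+1$.

Apply (\ref{eq:holder}) to indicator functions, with $p=1+C\delta$, and use Lemma~\ref{lem:low}. The probability in (\ref{eq:stable}) is at most $n^{-z/p}$, where
\begin{align*}
z&=(1-3\gamma)|B|+(\beta+c_1)|A|+\big((\omega-C\delta)\cE-\omega\lambda_0|A|\big)/\Lambda\\
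&\ge(1-3\gamma)|B|+(\beta+c_1-C'\delta)|A|+(\omega-C\delta)(\cE-\lambda_0|A|)/\Lambda .
\end{align*}
Since $\cE\ge\lambda_0|A|$, this gives (\ref{eq:stable}) for small $\delta_0$. Using only the indices in $B$ gives (\ref{eq:onlyB}). \qed

\subsection{Proof of Lemma~\ref{lem:structure}}

(a) Fix $T$ with $1\le k\le s$. Let $\bsy{O}$ be an orthonormal basis of $W_T$, and write $\bsy{O}\tr\bY=\bsy{M}+\bsy{G}$. Here $\bsy{G}$ is a standard Gaussian $k\times K$ matrix, and $\bsy{M}$ is deterministic with $\|\bsy{M}\|^2\le2\cE_T$. Except with probability $4n^{-3k}$, we have $\|\bsy{G}\bsy{G}\tr-K\bI\|\le Ck\Lambda$ and $\|\bsy{G}\bsy{M}\tr\|\le C\sqrt{kL}\,\|\bsy{M}\|$. The second bound uses that $\bsy{M}$ has rank at most $k$. Hence
\[
\|\bsy{O}\tr(\bY\bY\tr-K\bI)\bsy{O}\|\le C(k\Lambda+\cE_T).
\]
There are at most $n^k$ sets $T$ for each $k$, so this holds for all of them except with probability $O(n^{-2})$. After subtracting $K$, the two statistics in (a) are the values of this quadratic form at two unit vectors of $W_T$. Lemma~\ref{lem:local} concludes.

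(b) We first exclude large errors. Summing over $A\subseteq\cS$ and $B\subseteq[n]\setminus\cS$, and using $sn^{-b}\le n^{-c_1/2}$, we have
\begin{align*}
\sum_A n^{-b|A|}&\le2, & \sum_{|A|>k_0}n^{-b|A|}&\le2^{-k_0},\\
\sum_B n^{-a|B|}&\le\exp(n^{4\gamma}), & \sum_{|B|>k_0}n^{-a|B|}&\le\sum_{k>k_0}(en^{4\gamma}/k)^k\le2^{-k_0}.
\end{align*}
If $|A_T|\le k_0$ and $\cE_T>Ck_0\Lambda$ with $C$ large, then the last term in the exponent of (\ref{eq:stable}) contributes a factor of at most $n^{-k_0}$. Since $k_0=n^{5\gamma}$, it follows that, except with probability $e^{-ck_0}$, every $h$-stable $T$ with $|T|\le2s$ satisfies
\[
|A_T|\le k_0,\qquad|B_T|\le k_0,\qquad\cE_T\le Ck_0\Lambda .
\]
For such a set, the error in (a) is at most $C\Lambda/k_0\le h$. Hence $\cS\triangle\cC$ is $2h$-stable for every component $\cC$ of $T\triangle\cS$.

We now take a union bound over the connected sets $\cC$ with $|\cC|\le2k_0$. At most $D^{2(k-1)}$ connected sets of size $k$ contain a given vertex, because each is covered by a walk of length $2(k-1)$ from that vertex. By (\ref{eq:stable}), the probabilities that $\cS\triangle\cC$ is $2h$-stable sum as follows.
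\begin{itemize}
\item Sets that meet $\cS$ contribute at most $sn^{-b}\sum_{k\ge1}(D^2n^{-\beta})^{k-1}\le2n^{-c_1/2}$.
\item Sets of size at least $2$ that avoid $\cS$ contribute at most $n^{1-a}\sum_{k\ge2}(D^2n^{-a})^{k-1}\le2n^{70\gamma-1}$.
\item Singletons in $\cV$ contribute at most $|\cV|n^{-a}\le n^{\beta+36\gamma-1}$, by (\ref{eq:vicinity}).
\end{itemize}
All three exponents are negative. Except with probability $n^{-c}$, every component of $T\triangle\cS$ is therefore a singleton outside $\cS\cup\cV$. \qed

\subsection{Proof of Lemma~\ref{lem:rounds}}

For each $T$ with $|T|\le2s+1$, consider four matrices $\bQ$: the matrices $\bQ_{A_T}(T)$ and $\bQ_{B_T}(T)$, and orthonormal bases of $V_{\cS\cup T}\ominus V_T$ and $V_{\cS\cup T}\ominus V_\cS$. Each has at most $3s$ columns and norm at most $2$, and there are at most $n^{3s}$ of them. Apply the bound for weighted chi-square sums to $\|\bQ\tr\bE\|_F^2$, and the Gaussian tail bound to the cross term. Except with probability $n^{-s}$, all these matrices satisfy
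\begin{equation}\label{eq:uniform}
\Big|\|\bQ\tr\bY\|_F^2-K\|\bQ\|_F^2-\|\bQ\tr\bPhi\bX\|_F^2\Big|\le\tfrac12\|\bQ\tr\bPhi\bX\|_F^2+Cs\Lambda .
\end{equation}
We work on this event.

Suppose that $\cE_T\ge C_1s\Lambda$ at step 3, with $C_1$ large. By (\ref{eq:means}) and (\ref{eq:uniform}), some $j\in A_T$ has $Z_j(T)\ge K+\cE_T/(8s)$. If the enlarged set $T'$ has $2s+1$ elements, then $|B_{T'}|>s$, and the same two estimates give an $l\in B_{T'}$ with $Z_l(T')\le K+C\delta^2\cE_T/s+C\Lambda$. Also $\tau_0\le K+C\Lambda$. Whether or not an index is removed, step 3 therefore increases $H$ by at least $\cE_T/(16s)\ge h$. In particular, $\cE_T<C_1s\Lambda$ when step 5 is reached.

Comparing both $H(\cS)$ and $H(T)$ with $H(\cS\cup T)$ through (\ref{eq:uniform}) gives
\[
-Cs\Lambda\le H(\cS)-H(T)\le C\cE_T+Cs\Lambda .
\]
Step 2 never decreases $H$. While the difference $H(\cS)-H(T)$ exceeds a large multiple of $s\Lambda$, each round thus multiplies it by at most $1-c/s$. This phase lasts $O(s\log(2+\|\bX\|_F))$ rounds. Each later round except the last gains at least $h$, so there are $O(sL)$ of them.

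At step 5, every $j\in T$ has $Z_j(T)\ge\tau_0$. If $|T|<2s$, the failed test in step 4 shows that $T$ is $h$-stable. If $|T|=2s$, then $k:=|B_T|\ge s$, and there are at most $2^s(en/s)^k$ sets with this value of $k$. By (\ref{eq:onlyB}) and $\cE_T<C_1s\Lambda$, this outcome has probability at most
\[
\sum_{k\ge s}\big(Cn^{1-\beta-a+C\delta^2}\big)^k\le n^{-1},
\]
because $1-\beta-a=4\gamma-\beta<0$ and $\delta_0$ is small. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume $R_\tau(\lambda)\le1$, so that $\lambda\ge\lambda_0$. On the events of Lemmas~\ref{lem:structure} and~\ref{lem:rounds}, step 5 receives a set $T=\cS\cup B_T$ as described in Lemma~\ref{lem:structure}(b).

Let $j\in B_T$. Then $\{j\}$ is a component of $T\triangle\cS$. Since $j\notin\cV$, Lemma~\ref{lem:local} gives
\[
\|\bP_{T\setminus\{j\}}\bphi_j\|^2=1-\langle\bq_j(T),\bphi_j\rangle^2\le\|\bP_\cS\bphi_j\|^2+Ck_0\zeta\le\eta .
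\]
So $j$ is kept only if $Z_j(T)>\tau$. By Lemma~\ref{lem:structure}(a), this forces $Z_j(\cS)\ge\tau-\eta\Lambda$. For each fixed $j\notin\cS$, the variable $Z_j(\cS)$ has law $\chi^2_K$.

Now let $j\in\cS$. Then $\{j\}$ is a component of $(T\setminus\{j\})\triangle\cS$, because $B_T$ avoids $\cV$. Lemma~\ref{lem:structure}(a), applied to $T\setminus\{j\}$, gives
\[
|Z_j(T)-Z_j(\cS)|\le Ck_0\zeta(k_0\Lambda+\lambda_j)\le\eta(\Lambda+\lambda_j).
\]
If $j$ is discarded, then $\|\bP_{\cS\setminus\{j\}}\bphi_j\|^2\le\eta$ and $Z_j(\cS)\le\tau+\eta(\Lambda+\lambda_j)$. The first condition is deterministic. When it holds, $Z_j(\cS)$ has law $\chi^2_K(x)$ with $x\ge(1-\eta)\lambda_j$.

The resulting events no longer involve $T$, and $\chi^2_K(x)$ is stochastically increasing in $x$. Lemma~\ref{lem:robust} and a union bound over $j\in[n]$ thus bound the failure probability by
\[
2n\,\PP[\chi^2_K>\tau]+2\sum_{j\in\cS}\PP[\chi^2_K(\lambda_j)\le\tau]+n^{-c}\le2R_\tau(\lambda)+n^{-c}.
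\]

For the last assertion, we may assume $R(\lambda)\le1/2$. Choose $\tau$ with $R_\tau(\lambda)\le R(\lambda)+1/n$. Then $\PP[\chi^2_K>\tau]\le1/n$. If this probability is below $n^{-2}$, decrease $\tau$ until it equals $n^{-2}$. This increases $R_\tau(\lambda)$ by at most $1/n$, and the terms $1/n$ are absorbed by decreasing $c$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $R:=R(\lambda)$. We may assume $R\ge1/n$.

\emph{Reduction to weakly correlated atoms.} For a set $T_0$, let $\bsy{\Gamma}:=\bPhi\tr(\bI-\bP_{T_0})\bPhi$. If $\|\bsy{\Gamma}\|_F^2>2n^2/s$, then some column $\bsy{\Gamma}_j$ has squared norm above $2n/s$. Adding $j$ to $T_0$ lowers the trace by $\|\bsy{\Gamma}_j\|^2/\Gamma_{j,j}>2n/s$. The trace equals $n$ for $T_0=\emptyset$. We thus find $T_0$ with $|T_0|\le s/2$ and $\|\bsy{\Gamma}\|_F^2\le2n^2/s$.

Give $\bX$ the following prior. The rows outside $T_0$ are independent. Each is uniform on the sphere of radius $\sqrt\lambda$ with probability $\pi:=s/(4n)$, and is zero otherwise. The rows in $T_0$ have independent $\mathcal{N}(0,v)$ entries. As $v\to\infty$, we have $\bX\in\mathcal{X}(\lambda)$ except with probability $e^{-cs}+o(1)$. In the same limit, $\bP_{T_0}\bY$ becomes independent, in total variation, of $(\bI-\bP_{T_0})\bY$ and the rows outside $T_0$. Indeed, those rows shift it by a bounded amount.

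For $j\notin T_0$, extend $(\bI-\bP_{T_0})\bphi_j$ to a unit vector $\bsy{\psi}_j$ by appending a coordinate used by no other atom. Observing the new coordinates, in fresh unit-variance noise, can only help a decoder. Up to an error $e^{-cs}$, it thus suffices to bound from below the average failure probability $P$ of a possibly randomized decoder for the atoms $(\bsy{\psi}_j)_{j\notin T_0}$. There are at least $n/2$ of them, and
\begin{equation}\label{eq:avgcorr}
\sum_{j\ne l}\langle\bsy{\psi}_j,\bsy{\psi}_l\rangle^2\le2n^2/s .
\end{equation}
From now on, $\cS$, $\bY$ and $\bE$ refer to this model.

\emph{Changing one row.} Let $\bsy{z}_j\in\mathbb{R}^K$ be the sum of row $j$ of $\bX$ and $\bE\tr\bsy{\psi}_j$. It is a function of $\bY$ and the other rows. Given these, the odds that $j\in\cS$ are
\[
w(\bsy{z}_j):=\frac{\pi\,d_1(\bsy{z}_j)}{(1-\pi)\,d_0(\bsy{z}_j)},
\]
where $d_1$ and $d_0$ are the densities of $\bsy{z}_j$ for a non-zero row and a zero row. The ratio $d_1/d_0$ is an increasing function of $\|\bsy{z}_j\|$. Hence
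\[
\pi\int\min(1,1/w)\,d_1=\inf_\tau\big\{\pi\,\PP[\chi^2_K(\lambda)\le\tau]+(1-\pi)\,\PP[\chi^2_K>\tau]\big\}\ge\frac{R}{4n}.
\]
We can therefore choose $0\le f\le\min(1,1/w)$ with $\int f\,d_1=\nu:=\min(R/s,s^{-3/4})$. Put $N:=\sum_{j\in\cS}f(\bsy{z}_j)$ and $\mu:=\EE N\ge s\nu/8$. By the definition of the odds,
\[
\EE\big[\mathbf{1}\{j\in\cS,\ \widehat{\cS}=\cS\}f(\bsy{z}_j)\big]=\EE\big[\mathbf{1}\{j\notin\cS,\ \widehat{\cS}=\cS\cup\{j\}\}\,w(\bsy{z}_j)f(\bsy{z}_j)\big].
\]
The events on the right are disjoint failures, and $wf\le1$. Summing over $j$ gives $\EE[N\,\mathbf{1}\{\widehat{\cS}=\cS\}]\le P$. By the Cauchy--Schwarz inequality, $\mu\le P+\sqrt{P\,\EE N^2}$. It follows that
\begin{equation}\label{eq:secondmoment}
P\ge\frac{\mu^2}{2\mu+\EE N^2}.
\end{equation}

\emph{The second moment.} Let $j\ne l$ and $r:=|\langle\bsy{\psi}_j,\bsy{\psi}_l\rangle|$. Average first over the two independent rows, and then apply (\ref{eq:holder}) with $p=1+r$. Since $f\le1$,
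\[
\EE[f(\bsy{z}_j)f(\bsy{z}_l)\mid j,l\in\cS]\le\nu^{2/(1+r)} .
\]
If $r\le s^{-1/8}$, this is at most $(1+n^{-c})\nu^2$, because $\nu\ge n^{-2}$. If $s^{-1/8}<r\le1/2$, it is at most $\nu^{4/3}\le r^2\nu$. If $r>1/2$, it is at most $\nu\le4r^2\nu$. With (\ref{eq:avgcorr}), we obtain
\[
\EE N^2\le\mu+(1+n^{-c})\mu^2+8\pi^2\nu n^2/s\le5\mu+(1+n^{-c})\mu^2 .
\]
Then (\ref{eq:secondmoment}) gives $P\ge\mu/(7+\mu)-n^{-c}$. Since $\mu\ge\min(R,s^{1/4})/8$, the theorem follows after decreasing $c$. \qed

\subsection{Proofs of Theorem~\ref{thm:K} and Proposition~\ref{prop:LS}}

In this subsection, constants may also depend on $\varepsilon$, $\rho$ and $p_{\mathrm{err}}$.

\emph{Part (a).} By Lemma~\ref{lem:tails}, $\lambda^\star\asymp\Lambda$, and the chosen $\tau$ equals $\tau^\star+o(\Lambda)$. If $\lambda\ge(1+\varepsilon)\lambda^\star$, then Lemma~\ref{lem:tails}(c) gives $J_\lambda(\tau)\ge\log s+cL$. Hence $R_\tau(\lambda)\to0$, and Theorem~\ref{thm:upper} applies.

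For the converse, let $x:=(1-\varepsilon)\lambda^\star$ and $t:=\tau^\star-\kappa\Lambda$, with $\kappa>0$ small. Then $I(t)\le(1-c)L$. If $J_x(t)\ge\frac12\log s$, Lemma~\ref{lem:tails}(c) at $(x,t)$ gives
\[
\log s=J_{\lambda^\star}(\tau^\star)\ge J_x(t)+\tfrac12u\varepsilon\lambda^\star-\tfrac12\theta\kappa\Lambda\ge J_x(t)+cL .
\]
So $J_x(t)\le\log s-cL$ in all cases. The lower bounds of Lemma~\ref{lem:tails} now yield
\begin{equation}\label{eq:both}
n\,\PP[\chi^2_K>t]\ge n^{c}\qquad\text{and}\qquad s\,\PP[\chi^2_K(x)\le t]\ge n^{c}.
\end{equation}
By monotonicity, $R(\lambda)\ge n^c$ for all $\lambda\le x$, and Theorem~\ref{thm:lower} applies.

\emph{Part (b).} Write $I(Kr)=K\,i_0(r)$ and $J_{K\rho}(Kr)=K\,i_1(r)$. The functions $i_0,i_1$ do not depend on $K$. They are continuous on $[1,1+\rho]$ and positive in its interior, with $i_0(1)=i_1(1+\rho)=0$. Both chi-square variables are sums of $K$ independent, identically distributed terms. The Bahadur--Rao theorem, in its uniform form \cite{bahadur,petrov}, gives
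\begin{equation}\label{eq:BR}
\PP[\chi^2_K>Kr]\asymp\frac{e^{-Ki_0(r)}}{\sqrt K},\qquad\PP[\chi^2_K(K\rho)\le Kr]\asymp\frac{e^{-Ki_1(r)}}{\sqrt K},
\end{equation}
uniformly for $K\ge1$ and for $r$ in any compact subset of $(1,1+\rho)$.

If $K\ge C_2L$ with $C_2$ large, the choice $r=1+\rho/2$ gives $R\le1/n$ for every $K'\ge K$, and Theorem~\ref{thm:upper} concludes. Suppose $K<C_2L$. By Theorem~\ref{thm:lower}, there is $r$ with $R_{Kr}(K\rho)\le C$. Choose $\kappa\in(0,\rho/2)$ so that $C_2i_0(1+\kappa)$ and $C_2i_1(1+\rho-\kappa)$ are below $\beta/2$. Then (\ref{eq:BR}) and monotonicity force $r\in[1+\kappa,1+\rho-\kappa]$ for large $n$. With $K'$ channels and threshold $K'r$, a second use of (\ref{eq:BR}) gives $R\le Ce^{-c(K'-K)}$. This is at most $p_{\mathrm{err}}/4$ once $K'-K\ge K_0$, and Theorem~\ref{thm:upper} concludes again. \qed

\emph{Proposition~\ref{prop:LS}.} Let the Gram matrix of $\bPhi$ have $\lfloor s/2\rfloor$ diagonal blocks $\left(\begin{smallmatrix}1&\delta\\ \delta&1\end{smallmatrix}\right)$ and coincide with the identity elsewhere. Let $\cS$ be the union of these blocks, with all energies equal to $\lambda$. Taking one index $i$ per block gives independent variables $Z_i(\cS)\sim\chi^2_K((1-\delta^2)\lambda)$. The variables $Z_j(\cS)$, $j\notin\cS$, are independent with law $\chi^2_K$. By (\ref{eq:both}), with probability tending to $1$ there are $i\in\cS$ and $j\notin\cS$ with $Z_i(\cS)\le t<Z_j(\cS)$. Since $\bphi_j$ is orthogonal to $V_\cS$, replacing $i$ by $j$ increases $\|\bP_T\bY\|_F^2$ by $Z_j(\cS)-Z_i(\cS)>0$. \qed

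\end{document}
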